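# A-Trace: Minimax-Optimal Guarantees for Advantage-based Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Advantage-based methods in reinforcement learning rest on the premise that differences between actions are simpler than the values themselves. We prove that this premise suffices for off-policy control with function approximation, and we determine its statistical price. We assume that the advantages of observation-based policies are linear in $d$ features, while state values are arbitrary. Our algorithm, **A-Trace**, runs in polynomial time on a single trajectory of a known behavior policy. It uses neither importance weights nor a value estimate. It finds a policy with normalized suboptimality $\varepsilon$ from $\widetilde O(d\kappa\tau^2/\varepsilon^2)$ transitions, plus a burn-in independent of $\varepsilon$. Here $\kappa$ measures coverage of the centered features, and $\tau$ is the smaller of the effective horizon and a uniform mixing time. The bound does not involve the number of states. We prove a matching lower bound, and show that with independent transitions in place of a trajectory, every algorithm needs $\Omega(\sqrt{|\mathcal S|})$ samples.

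## 1 Introduction

A reinforcement-learning agent often has to find a good policy from experience generated by another one. With a table of action values, Q-learning solves this off-policy problem (Watkins and Dayan, 1992). With function approximation it can diverge (Baird, 1995), and the difficulty is partly statistical. Even if every policy has a linear action-value function and the features are well covered, offline learning can require exponentially many transitions (Wang et al., 2021).

Advantage-based methods separate the value common to all actions at a state from the differences between actions (Baird, 1993; Wang et al., 2016). Only the differences matter for control. The value may depend on many things that the agent cannot influence, and can be much harder to represent. Recent analyses treat tabular versions of these methods (Tang et al., 2023; Daley et al., 2025; Lee, 2026). In particular, Saha et al. (2026) prove asymptotic and finite-time guarantees for their algorithm V-share along a Markovian trajectory. They leave open the extension to function approximation, the existence of a sample-complexity benefit, and the use of iterate-dependent behavior policies.

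Function approximation is where the decomposition should matter most, but it also presents an obstacle. If only the advantages can be represented, there is no accurate value to bootstrap from. Multi-step returns avoid bootstrapping, but correcting them by importance weights incurs exponential variance. This leads to the following question.

*Can a near-optimal policy be learned efficiently from one off-policy trajectory when only the advantages are representable, and how many samples does this take?*

**Contributions.** We answer both parts for linear advantages.

1. We give a polynomial-time algorithm, A-Trace, that competes with every policy up to an error proportional to that policy's feature coverage (Theorem 3.2). The theorem assumes no value realizability, Bellman completeness, state coverage or ergodicity. It allows hidden state and an arbitrary bounded drift in the rewards.
2. For ergodic behavior policies we obtain the sample complexity $\widetilde O(d\kappa\tau^2/\varepsilon^2)$ (Corollary 3.3). We prove that it is optimal in all four parameters, up to logarithms, for small $\varepsilon$ (Theorem 3.4).
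3. We show that no algorithm has a comparable guarantee from independent transitions (Theorem 3.4).
4. We prove almost-sure convergence when the behavior policy is chosen adaptively between epochs (Theorem 3.1).

**Related work.** The closest results assume that the whole action-value function of every policy is linear. Foster et al. (2022) show that this assumption and concentrability do not suffice for learning from isolated transitions. Tkachuk et al. (2024) show that they suffice with independent complete episodes. Tkachuk et al. (2025) improve the bound to $\widetilde O(C^3H^7d^3/\epsilon^2)$ episodes, for concentrability $C$, horizon $H$ and unnormalized accuracy $\epsilon$. Zheng (2026) gives a polynomial-time algorithm. We remove the assumption on values, use a single trajectory, and obtain the minimax rate. Unlike those policy-optimization results, ours needs the behavior probabilities, as V-share does. Realizability for the target policy alone is known to be insufficient (Jia et al., 2024; Liu et al., 2026).

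Several ingredients are borrowed. Centering features under a known randomization, so that values cancel, is the principle of g-estimation (Murphy, 2003; Robins, 2004). It also underlies semiparametric bandits (Krishnamurthy et al., 2018) and direct advantage estimation (Pan et al., 2022). Our critic is related to the weight-free traces of Harutyunyan et al. (2016), whose guarantees for long traces require nearly on-policy data. Accumulating critics in a policy parameter is the natural actor-critic scheme (Kakade, 2001; Peters and Schaal, 2008). The actor combines pessimism (Jin et al., 2021) with a fallback to the behavior policy (Laroche et al., 2019). Weisz et al. (2023) identified the special role of states where actions do not matter. Our lower bound hides a random partition of the states, following Foster et al. (2022).

## 2 Problem Setup

We describe the sampling model, then the representation, and finally the parameters in our bounds.

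**Discounted MDP and sampling model.** Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with $r\in[0,1]$, $|\mathcal A|\ge2$ and effective horizon $H=(1-\gamma)^{-1}$. Policies are stationary and may be randomized. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$, and $P_\pi$ for the state kernel of $\pi$. The normalized discounted state-action occupancy of $\pi$ from $s$ is $\rho^\pi_s$. A policy is **$\varepsilon$-optimal** if $(1-\gamma)\|V^\star-V^\pi\|_\infty\le\varepsilon$.

The learner sees a state only through an **observation** $o(s)$. Full observation is the case $o(s)=s$. A policy is **reactive** if it depends on $s$ only through $o(s)$. A known reactive behavior policy $b$ generates one trajectory from an arbitrary initial state. The learner receives $o(s_t)$, $a_t$ and
$$R_t=r(s_t,a_t)+\eta_t .$$
The **drift** $\eta_t\in[-1,1]$ is an unknown sequence fixed in advance. The usual model has $\eta_t=0$.

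**Linear advantages.** The learner knows features $\phi(s,a)\in\mathbb R^d$ that depend on $s$ only through $o(s)$.

**Assumption 1 (Linear advantages).** *For every reactive policy $\pi$ there are $\theta^\pi\in\mathbb R^d$ and an arbitrary function $v^\pi:\mathcal S\to\mathbb R$ such that*
$$Q^\pi(s,a)=v^\pi(s)+\phi(s,a)^\top\theta^\pi .$$

This holds in linear MDPs, and more generally whenever all $Q^\pi$ are linear. It continues to hold after adjoining an unobserved, uncontrolled Markov chain of any size that contributes additively to the reward.

**Coverage and forgetting time.** Define the **centered features** and their conditional covariance by
$$\psi(s,a)=\phi(s,a)-\phi(s,b),\qquad \Gamma(s)=\sum_ab(a|s)\psi(s,a)\psi(s,a)^\top .$$
After restricting to their span, we assume that the vectors $\psi(s,a)$ span $\mathbb R^d$. When the behavior chain is ergodic, let $\mu$ be its stationary law and $t_{\rm mix}$ its mixing time to total variation $1/4$. Its **coverage coefficient** is
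$$\kappa_\mu=\max_{s,a}\|\psi(s,a)\|^2_{\Sigma_\mu^{-1}},\qquad \Sigma_\mu=\mathbb E_{s\sim\mu}\Gamma(s),$$
with $\kappa_\mu=\infty$ if $\Sigma_\mu$ is singular. Taking a trace shows that $\kappa_\mu\ge d$.

A number $\tau\in[1,H]$ is a **forgetting time** if, for all reactive $\pi$, all states $s,s'$ and all $t\ge0$,
$$\gamma^t\,\|P_\pi^t(s,\cdot)-P_\pi^t(s',\cdot)\|_{\rm TV}\le2(1-1/\tau)^t. \tag{1}$$
The choice $\tau=H$ is valid in every MDP. If all reactive policies mix within $t_{\rm unif}$ steps, then $\tau=\min\{H,2t_{\rm unif}\}$ is valid. The learner is given a forgetting time.

## 3 Main Results

Section 3.1 introduces the algorithm. Sections 3.2 and 3.3 give its asymptotic and finite-time guarantees, and Section 3.4 gives the lower bounds.

### 3.1 A-Trace Algorithm

The inputs are $T$ transitions, a confidence level $\delta\in(0,1/2]$ and a matrix $\Sigma\succ0$. With a universal constant $C_1$, set
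$$\zeta=\frac1{T\log(2|\mathcal A|)},\quad L=\log\frac1{\zeta\delta},\quad n=1+\lceil\tau L\rceil,\quad \beta=C_1\tau\sqrt{\frac{dL^3}T},\quad K=\Big\lceil \frac{T^2}\zeta\Big\rceil .$$

For $\theta\in\mathbb R^d$, define pessimistic scores and their soft maximum,
$$\ell_\theta(s,a)=\psi(s,a)^\top\theta-\beta\|\psi(s,a)\|_{\Sigma^{-1}},\qquad m_\theta(s)=\zeta\log\Big(\frac1{|\mathcal A|}\sum_ae^{\ell_\theta(s,a)/\zeta}\Big).$$
Let $p_\theta(a|s)\propto e^{\ell_\theta(s,a)/\zeta}$, and let $\lambda_\theta(s)$ be $m_\theta(s)/\zeta$ clipped to $[0,1]$. The **actor** is the reactive policy
$$\pi_\theta=(1-\lambda_\theta)\,b+\lambda_\theta\,p_\theta .$$
It follows $b$ exactly at every state where no score is positive.

> **Algorithm 1: A-Trace**
>
> 1. Compute $\widehat\Sigma=\frac1T\sum_{t<T}\Gamma(s_t)$ and the traces
> $$z_t=\sum_{j=0}^{t}\gamma^j\min\{1,(2-j/n)_+\}\,\psi(s_{t-j},a_{t-j}).$$
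> 2. Set $\theta_0=0$. For $k=0,\dots,K-1$, solve the linear system
> $$\widehat\Sigma u_k=\frac1T\sum_{t<T}z_t\big(R_t+\psi(s_t,\pi_{\theta_k})^\top u_k\big) \tag{2}$$
> for the **critic** $u_k$, and set $\theta_{k+1}=\theta_k+u_k/K$.
> 3. Return $\hat\pi=\pi_{\theta_K}$.

The number of arithmetic operations and elementary function evaluations is polynomial in $T$, $d$ and $|\mathcal A|$. **Split A-Trace** uses $2T$ transitions. It sets $\Sigma$ to the average of $\Gamma(s_t)$ over the first half and runs Algorithm 1 on the second. Either version returns $b$ if a matrix it must invert is singular.

### 3.2 Asymptotic Guarantees

Divide an infinite trajectory into epochs $j=1,2,\dots$ of length $2^{j+1}$. Let $\hat\pi_j$ be the output of Split A-Trace on epoch $j$ with $\delta=2^{-j}$.

**Theorem 3.1 (Almost-sure convergence under adaptive sampling).** *Let Assumption 1 hold. Suppose the reactive behavior policy of each epoch is chosen as a function of the past. Suppose these policies are ergodic, with mixing times and coverage coefficients bounded by deterministic constants. Then, almost surely,*
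$$\|V^\star-V^{\hat\pi_j}\|_\infty=O\big(\sqrt{j^32^{-j}}\big)\qquad\text{as }j\to\infty .$$

**Proof sketch.** We apply the finite-time guarantee below conditionally on the past and use the Borel–Cantelli lemma. Appendix C.3 gives the details.

*Implications of Theorem 3.1.* The learner may collect data with an exploratory version of its latest policy. Its policies converge to optimality although no value function is ever estimated.

### 3.3 Finite-Time Guarantees

Our main theorem uses one property of the trajectory, which the learner can check:
$$\mathcal E=\big\{\tfrac13\Sigma\preceq\widehat\Sigma\preceq3\Sigma\big\}.$$

**Theorem 3.2 (Finite-time guarantee for A-Trace).** *There are universal constants $C_0,C_1$ with the following property. Let Assumption 1 hold, let $\Sigma\succ0$ be fixed in advance, and let $\kappa\ge1$ satisfy $\|\psi(s,a)\|_{\Sigma^{-1}}^2\le\kappa$ for all $(s,a)$. Suppose $T\ge C_0d\kappa\tau^3L^4$. With probability at least $1-\delta$, if $\mathcal E$ holds, then for every policy $\pi$, reactive or not, and every state $s$,*
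$$(1-\gamma)\big(V^\pi(s)-V^{\hat\pi}(s)\big)\le2C_1\tau\sqrt{\frac{dL^3}{T}}\;\mathbb E_{\rho_s^\pi}\|\psi\|_{\Sigma^{-1}}+\frac2T. \tag{3}$$
*For $\pi=b$, the right side can be replaced by $1/T$.*

**Proof sketch.** The full proof is in Appendices A–C. It has three steps.

1. **Closure.** Call a state *idle* if no reactive policy has a nonzero advantage there. Add to the reward an observation-dependent bonus that vanishes at idle states. The advantage of $b$ then remains linear, so the traces can estimate it. Hence (2) is a valid critic as long as the actor follows $b$ at idle states.
2. **Nonnegative rewards are less noisy.** For a signed reward, we bound the trace error at the scale $\tau^{3/2}\sqrt{d/T}$. For a nonnegative reward, the value along the trajectory is almost a bounded supermartingale. Its conditional variances then telescope, and the scale improves to $\tau\sqrt{d/T}$.
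3. **The bonuses telescope.** Each critic uses the signed bonus $\psi(s,\pi_{\theta_k})^\top u_k$. However, $\psi(s,\pi_\theta)$ is the gradient in $\theta$ of a nonnegative potential. The *accumulated* bonus is therefore almost nonnegative, and the accumulated error obeys the sharper bound. This error stays below $\beta$, which keeps the actor equal to $b$ at idle states and closes the induction.

**Corollary 3.3 (Sample complexity).** *Let Assumption 1 hold, let the behavior chain be ergodic, and let $\varepsilon\in(0,1]$. For a universal constant $C$, Split A-Trace returns an $\varepsilon$-optimal policy with probability at least $1-2\delta$ whenever*
$$T\ge C\Big(\frac{d\kappa_\mu\tau^2L^3}{\varepsilon^2}+d\kappa_\mu\tau^3L^4+\kappa_\mu t_{\rm mix}L^2\Big).$$

*Implications of Theorem 3.2.* To our knowledge, this is the first minimax-optimal guarantee for off-policy control that places no representational assumption on state values. The comparator may use the hidden state and may visit states that the behavior policy never reaches. Worst-case coverage enters only the burn-in, while the error in (3) depends on the comparator's average coverage. When $\tau$ is bounded, the sample size stays bounded as $\gamma\to1$.

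### 3.4 Lower Bounds

The following bounds hold with full observation, known rewards and no drift.

**Theorem 3.4 (Minimax lower bound and necessity of trajectories).** *Let $\kappa>2d$, $3\le\tau\le H$, $0<\varepsilon\le1/1440$, and let $T\ge1$ and $N\ge80T^2$ be integers. There is a family of MDPs with $2N+2$ states and $2^d+1$ actions that share their rewards, features and a full-support ergodic behavior policy. Each satisfies Assumption 1 with $o(s)=s$, has forgetting time $\tau$, and has $t_{\rm mix}\le2\tau$ and $\kappa_\mu=\kappa$. In each case below, every learner fails to return an $\varepsilon$-optimal policy with probability at least $1/4$ on some member.*

*(a) The data are a stationary trajectory of length $T\le c\,d\kappa\tau^2/\varepsilon^2$, where $c>0$ is universal.*

*(b) The data are $T$ independent stationary transitions.*

**Proof sketch.** An action slightly biases a hidden sign, which is paid out after a random delay of order $\tau$. State labels never repeat, so they do not reveal the sign. Only about $T/\tau$ payments occur, and the responsibility for each is spread over about $\tau$ random actions. Each effect costs a factor $\tau$. An isolated transition never contains both an action and the payment that it influences. Appendix D gives the proof.

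*Implications of Theorem 3.4.* Part (a) matches Corollary 3.3 up to logarithms whenever its first term dominates. On the hard family this happens for $\varepsilon\le\tau^{-1/2}$. The minimax rate is therefore
$$\widetilde\Theta\big(d\kappa\tau^2/\varepsilon^2\big).$$
Part (b) shows that independent transitions require $\Omega(\sqrt{|\mathcal S|})$ samples. No analysis of a one-step method that also applies to independent transitions can therefore give our guarantee.

**Remark 1 (The price of having no value model).** For $\tau=H$ and unnormalized accuracy $\epsilon=H\varepsilon$, the rate is $d\kappa H^4/\epsilon^2$. The tabular minimax rate with a generative model is $|\mathcal S||\mathcal A|H^3/\epsilon^2$ up to logarithms (Azar et al., 2013). Modeling only the advantages removes the number of states at the cost of one factor of the horizon.

## 4 Discussion and Future Work

**Key take-aways.** Linear advantages suffice for efficient off-policy control, however complicated the values are. The algorithm relies on three choices. It centers the features under the behavior policy, carries them in long traces, and follows the behavior policy wherever no improvement is statistically visible.

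**Future work.** We assume exact realizability and known behavior probabilities, and the behavior policy may change only between epochs. A-Trace stores its trajectory, and we have not optimized its running time. An incremental algorithm with the same rate would be valuable. Our bounds need not match for $\varepsilon>\tau^{-1/2}$, and the factor $d$ in the lower bound uses exponentially many actions. Finally, the results concern a new algorithm and do not explain the empirical speed of tabular dueling Q-learning.

# Appendix

## Overview of the Appendix

- **Appendix A** proves the closure property of linear advantages and the properties of the actor.
- **Appendix B** proves the concentration inequalities for traces.
- **Appendix C** proves Theorem 3.2, Corollary 3.3 and Theorem 3.1.
- **Appendix D** proves Theorem 3.4.

The notation $\lesssim$ hides universal constants. The algorithm is unchanged by the substitutions $\psi\mapsto\Sigma^{-1/2}\psi$ and $\theta\mapsto\Sigma^{1/2}\theta$. Through Appendix C.2 we therefore take $\Sigma=I$ and $\|\psi\|\le\sqrt\kappa$, and we assume the hypotheses of Theorem 3.2. We often use $L\ge\max\{1,\log T\}$ and $\max\{2,\tau\}\le n\le3\tau L$.

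## A Background Derivations

### A.1 Values of auxiliary rewards

For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $(\mathsf Pf)(s,a)=\sum_{s'}P(s'|s,a)f(s',b)$ and $\operatorname{sp}(f)=\max f-\min f$. Define
$$q_f=\sum_{t\ge0}\gamma^t\mathsf P^tf,\qquad V_f=q_f(\cdot,b),\qquad \|f\|_*=\operatorname{sp}(q_f)+\tau(1-\gamma)\|q_f\|_\infty .$$
Thus $q_f$ is the action-value function of $b$ for the reward $f$, and $\|\cdot\|_*$ is a norm. By (1),
$$\gamma^t\operatorname{sp}(\mathsf P^tf)\le2(1-1/\tau)^{t-1}\operatorname{sp}(f)\quad(t\ge1),\qquad\text{and hence}\qquad\|f\|_*\le7\tau\|f\|_\infty. \tag{4}$$

Let $\Theta$ be the span of the vectors $\theta^\pi$ over reactive $\pi$. A state $s$ is **idle** if $\psi(s,a)^\top\theta=0$ for all $a$ and all $\theta\in\Theta$. This depends only on $o(s)$. Call $f$ **admissible** if $f(s,a)=\alpha r(s,a)+h(s)$, where $\alpha\in\mathbb R$ and $h$ is a function of $o(s)$ that vanishes at idle states.

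**Lemma A.1 (Closure).** *For each admissible $f=\alpha r+h$ there is a unique $\vartheta(f)\in\Theta$, linear in $f$, such that $q_f(s,a)=V_f(s)+\psi(s,a)^\top\vartheta(f)$. Consequently, for every policy $\pi$,*
$$\alpha r(s,\pi)+\gamma (P_\pi V_f)(s)-V_f(s)=\psi(s,\pi)^\top\vartheta(f)-h(s). \tag{5}$$

*Proof.* Let $\mathcal L$ be the space of functions $v(s)+\psi(s,a)^\top\theta$ with $v$ arbitrary and $\theta\in\Theta$. It is closed and contains $Q^\pi$ for every reactive $\pi$. In particular, it contains $q_r=Q^b$. Fix a non-idle state $\bar s$, and let $\chi$ be the indicator of the states with observation $o(\bar s)$. By linearity, it suffices to prove $q_\chi\in\mathcal L$. Put
$$G^\pi=\gamma P(I-\gamma P_\pi)^{-1}\chi ,$$
so that $q_\chi=\chi+G^b$.

Suppose that $\pi$ is reactive and $\psi(\bar s,\cdot)^\top\theta^\pi$ is not identically zero. This function has mean zero under $b$, so it is not constant. Hence some action $a$ has $c:=Q^\pi(\bar s,a)-V^\pi(\bar s)\ne0$. By Assumption 1, this advantage is the same at all states with observation $o(\bar s)$.

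At those states, let $\pi'$ play $a$ with probability $y>0$ and otherwise follow $\pi$. Elsewhere let $\pi'=\pi$. The performance difference identity gives $Q^{\pi'}-Q^\pi=yc\,G^{\pi'}$, so $G^{\pi'}\in\mathcal L$. Letting $y\to0$ gives $G^\pi\in\mathcal L$.

Since $\bar s$ is not idle, there are a reactive $\pi_1$ and an action $a$ with $\psi(\bar s,a)^\top\theta^{\pi_1}\neq0$. Let $\pi_y=(1-y)b+y\pi_1$. The function
$$y\mapsto Q^{\pi_y}(\bar s,a)-Q^{\pi_y}(\bar s,b)=\psi(\bar s,a)^\top\theta^{\pi_y}$$
is rational and nonzero at $y=1$, so it has finitely many zeros. Thus $G^{\pi_y}\in\mathcal L$ for all small $y>0$, and in the limit $G^b\in\mathcal L$.

Uniqueness and linearity of $\vartheta$ hold because the centered features span $\mathbb R^d$. Finally, (5) follows by averaging the identity $\alpha r+h+\gamma PV_f=V_f+\psi^\top\vartheta(f)$ over $a\sim\pi(\cdot|s)$. ∎

### A.2 The actor as a gradient

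Let $\varphi$ be the convex function with $\varphi(0)=0$ whose derivative at $m$ is $m/\zeta$ clipped to $[0,1]$. Define
$$g_\theta(s)=\varphi(m_\theta(s)),\qquad x_\theta(s)=\psi(s,\pi_\theta)=\lambda_\theta(s)\psi(s,p_\theta).$$

**Lemma A.2 (Properties of the actor).**

1. *We have $g_\theta\ge0$ and $g_0=0$. The map $\theta\mapsto g_\theta(s)$ is convex, and its gradient is $x_\theta(s)$, which is $(2\kappa/\zeta)$-Lipschitz in $\theta$.*
2. *We have $\max_a\ell_\theta(s,a)-1/T\le g_\theta(s)\le\lambda_\theta(s)\,\ell_\theta(s,p_\theta)$.*
3. *If $\theta$ is within distance $\beta$ of $\Theta$, then $x_\theta$ vanishes at idle states.*

*Proof.* (1) The function $\varphi$ is nonnegative, nondecreasing and zero on $(-\infty,0]$, and $m_0\le0$. The function $m_\theta(s)$ is convex in $\theta$. Its gradient is $\psi(s,p_\theta)$ and its Hessian has norm at most $\kappa/\zeta$. The claims follow by the chain rule.

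(2) For the lower bound, use $\varphi(m)\ge m-\zeta/2$ and $m_\theta\ge\max_a\ell_\theta-\zeta\log|\mathcal A|$. For the upper bound, use $\varphi(m)\le m\varphi'(m)$ and $\ell_\theta(s,p_\theta)-m_\theta(s)=\zeta\,\mathrm{KL}(p_\theta\|\text{uniform})\ge0$.

(3) At an idle state, $\psi(s,a)^\top\theta\le\beta\|\psi(s,a)\|$ for every $a$. So all scores are nonpositive and $\lambda_\theta(s)=0$. ∎

## B Concentration of Centered Traces

Sums over $t$ run from $0$ to $T-1$. For any $f$, admissible or not, define
$$\mathcal N(f)=\frac1T\sum_t\Big(z_tf(s_t,a_t)-\sum_ab(a|s_t)\psi(s_t,a)q_f(s_t,a)\Big).$$
This is linear in $f$. The inner sum is unchanged when a constant is added to $q_f$. Since $\|z_t\|\le2n\sqrt\kappa$ and $\operatorname{sp}(q_f)\le6\tau\|f\|_\infty$,
$$\|\mathcal N(f)\|\le8n\sqrt\kappa\,\|f\|_\infty. \tag{6}$$
For admissible $f$, Lemma A.1 gives, on $\mathcal E$,
$$\widehat\Sigma^{-1}\frac1T\sum_tz_tf(s_t,a_t)=\vartheta(f)+\widehat\Sigma^{-1}\mathcal N(f). \tag{7}$$

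We use three standard inequalities. Let $M$ be the terminal value of a square-integrable martingale started at zero. Let $[M]$ be the sum of its squared increments and $\langle M\rangle$ the sum of their conditional variances. For fixed $v,\iota,\lambda>0$, each of the following events has probability at most $2e^{-\iota}$.

- **(M1)** $|M|\ge\sqrt{2v\iota}+B\iota$ and $\langle M\rangle\le v$, when the increments are bounded by $B$ (Freedman, 1975).
- **(M2)** $|M|\ge\sqrt{2v\iota}$ and $[M]+\langle M\rangle\le v$ (Bercu and Touati, 2008, Theorem 2.1).
- **(M3)** $|M|\ge\frac\lambda2\sum_tB_t^2+\iota/\lambda$, when the increments are bounded by predictable $B_t$ (Hoeffding's lemma and Markov's inequality).

### B.1 A fixed reward

**Lemma B.1 (Trace concentration).** *Fix a function $f$, a unit vector $e$ and a positive integer $\iota$ with $T\ge12\iota\kappa n^3$. Outside an event of probability $O(ne^{-\iota})$, the following hold on $\mathcal E$:*
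$$\Big|\frac1T\sum_te^\top z_t\eta_t\Big|\lesssim\tau L\sqrt{\frac\iota T},\qquad |e^\top\mathcal N(f)|\lesssim\sqrt\tau\,\|f\|_*L\sqrt{\frac\iota T}.$$
*If $f\ge0$, the second bound holds without the factor $\sqrt\tau$.*

*Proof.* Let $\mathcal F_t$ be generated by the trajectory through $(s_t,a_t)$, and let it be trivial for $t<0$. Define
$$X_t=e^\top\psi(s_t,a_t),\qquad v_t=e^\top\Gamma(s_t)e,\qquad w_t=X_t^2+v_t,\qquad Z_t=e^\top z_t,$$
all equal to zero for $t<0$. Given $\mathcal F_{t-1}$ and $s_t$, the variable $X_t$ has mean zero and variance $v_t$. Also put
$$Y_t=\frac1n\sum_{j=n+1}^{2n}\gamma^{j-n}X_{t-j},\qquad W_t=1+\sum_{j=0}^{2n}w_{t-j}\le7\kappa n .$$
The definition of the trace gives
$$Z_t-\gamma Z_{t-1}=X_t-\gamma^nY_t. \tag{8}$$
Below we discard $O(n)$ events, each of probability at most $2e^{-\iota}$, and work on the rest of $\mathcal E$.

**Step 1: size of the traces.** On $\mathcal E$ we have $\sum_tv_t\le3T$. Apply (M1) to $\sum_t(X_t^2-v_t)$, with increments at most $\kappa$ and total conditional variance at most $3\kappa T$. This gives
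$$\sum_tw_t\le7T,\qquad\sum_tW_t\le22nT. \tag{9}$$

Call $t$ *bad* if $\max\{Z_t^2,n^2Y_t^2\}>20LW_t$. Given $\mathcal F_{t-2n-1}$, both $Z_t$ and $nY_t$ are martingale sums with $[M]+\langle M\rangle\le W_t\le T$. Apply (M2) with exponent $5L$ and with $v=2^i$ for each $0\le i\le\lceil\log_2T\rceil$. We obtain
$$\Pr(t\text{ is bad}\mid\mathcal F_{t-2n-1})\le4(\log_2T+2)T^{-5}\le T^{-2}.$$

Badness of $t$ is $\mathcal F_t$-measurable. So a given residue class modulo $2n+1$ contains $\iota$ bad times with probability at most $\binom T\iota T^{-2\iota}\le e^{-\iota}$. We may therefore assume that there are at most $3n\iota$ bad times. At every time, $\max\{Z_t^2,n^2Y_t^2\}\le4\kappa n^2$. Hence
$$\sum_{t\text{ bad}}\max\{Z_t^2,n^2Y_t^2\}\le T,\qquad\sum_t(Z_t^2+n^2Y_t^2)\lesssim LnT. \tag{10}$$

**Step 2: deterministic sequences.** The sum $\sum_tZ_t\eta_t$ is a linear combination of the $X_t$ with deterministic coefficients bounded by $2n$. By (M1), its absolute value is $\lesssim n\sqrt{T\iota}\lesssim\tau L\sqrt{T\iota}$. This proves the first claim. The same bound holds for $\sum_tZ_t$.

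**Step 3: decomposition.** By scaling, assume $\|f\|_*=1$, and write $q=q_f$. Then $\operatorname{sp}(q)\le1$ and $(1-\gamma)\|q\|_\infty\le1/\tau$. Let $c$ be any fixed entry of $\mathsf P^nq$, and set $\bar q=q-c$. Then $|\bar q|\le1$, and (4) gives $\gamma^n\|\mathsf P^n\bar q\|_\infty\le2/T$.

A subscript $t$ on a function denotes evaluation at $(s_t,a_t)$. Let $U_t=q_{t+1}-(\mathsf Pq)_t$, so that
$$f_t=\bar q_t-\gamma\bar q_{t+1}+\gamma U_t+(1-\gamma)c .$$
Summation by parts and (8) give
$$\begin{aligned}Te^\top\mathcal N(f)={}&\sum_t\big(X_t\bar q_t-\mathbb E[X_t\bar q_t\mid s_t]\big)+(1-\gamma)c\sum_tZ_t-\gamma Z_{T-1}\bar q_T\\&-\gamma^n\sum_tY_t\bar q_t+\gamma\sum_tZ_tU_t .\end{aligned} \tag{11}$$
The first term is $O(\sqrt{T\iota})$ by (M1). The second is $O(L\sqrt{T\iota})$ by Step 2. The third has absolute value at most $2n\sqrt\kappa\le\sqrt T$.

In the fourth term, $Y_t=0$ for $t\le n$. For larger $t$, replace $\bar q_t$ by $\bar q_t-\mathbb E[\bar q_t|\mathcal F_{t-n}]$. This changes the term by at most $2\sqrt\kappa$. Each residue class modulo $n$ now contributes a martingale with predictable increment bounds $|Y_t|$. Apply (M3) to each class with $\lambda=n\sqrt{\iota/(LT)}$. By (10), the total is at most
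$$\frac\lambda2\sum_tY_t^2+\frac{n\iota}\lambda\lesssim\sqrt{LT\iota}.$$

The fifth term is a martingale with increments at most $2n\sqrt\kappa$, and $2n\sqrt\kappa\,\iota\le\sqrt{T\iota}$. Its total conditional variance is at most $\sum_tZ_t^2\sigma_t^2$, where $\sigma_t^2=\operatorname{Var}(q_{t+1}|\mathcal F_t)\le1$. By (10) this is $O(\tau L^2T)$. Now (M1) proves the second claim.

**Step 4: nonnegative rewards.** Suppose $f\ge0$, and let $D=\max q-q\in[0,1]$. Then
$$\mathsf PD-D=f-(1-\gamma)\mathsf Pq\ge-1/\tau .$$
It follows that $(\mathsf PD)^2\ge D^2+2D(\mathsf PD-D)\ge D^2-2/\tau$. Since $\sigma_t^2=(\mathsf PD^2)_t-(\mathsf PD)_t^2$, where $\mathsf PD^2$ means $\mathsf P(D^2)$,
$$\sum_tW_t\sigma_t^2\le\frac2\tau\sum_tW_t+\sum_tW_t(D_{t+1}^2-D_t^2)+\sum_tW_t\big((\mathsf PD^2)_t-D_{t+1}^2\big).$$
The first sum contributes $O(LT)$ by (9). Since $W_{t-1}-W_t\le w_{t-2n-1}$, summation by parts bounds the second by
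$$W_{T-1}+\sum_{t=1}^{T-1}w_{t-2n-1}=1+\sum_tw_t\le8T .$$
The third is a martingale with predictable increment bounds $W_t$, and $\sum_tW_t^2\le154\kappa n^2T$. By (M3) with $\lambda=1/(\kappa n^2)$, it is $O(T)$.

Separating the bad times gives
$$\sum_tZ_t^2\sigma_t^2\le20L\sum_tW_t\sigma_t^2+T\lesssim L^2T .$$
By (M1), the fifth term of (11) is now $O(L\sqrt{T\iota})$. This proves the last claim. ∎

### B.2 Uniform bounds

On $\mathcal E$, let $\xi^\eta=\widehat\Sigma^{-1}\frac1T\sum_tz_t\eta_t$.

**Lemma B.2 (Uniform concentration).** *Let $\nu=C_2\sqrt{dL^3/T}$, where $C_2\ge24$ is a sufficiently large universal constant, independent of $\beta$. With probability at least $1-\delta$, if $\mathcal E$ holds, then $\|\xi^\eta\|\le\tau\nu$, and for all $\|\theta\|\le T$,*
$$\|\widehat\Sigma^{-1}\mathcal N(f)\|\le\sqrt\tau\,\nu\big(\|f\|_*+\max\{|\alpha|,\|u\|\}\big)\quad\text{for }f=\alpha r+x_\theta^\top u,\ \alpha\in\mathbb R,\ u\in\mathbb R^d, \tag{12}$$
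$$\|\widehat\Sigma^{-1}\mathcal N(f)\|\le\nu\big(\|f\|_*+1\big)\quad\text{for }f=\alpha r+g_\theta,\ \alpha\in[0,1]. \tag{13}$$

*Proof.* By homogeneity, we may take $\max\{|\alpha|,\|u\|\}=1$ in (12). Each family then has at most $2d+1$ parameters, all bounded by $T$. By Lemma A.2, its members depend on the parameters with sup-norm Lipschitz constant $O(\kappa/\zeta)\le e^{O(L)}$. Each family therefore contains a deterministic $T^{-2}$-net in sup norm of size $e^{O(dL)}$. All members of the second family are nonnegative.

Take a $1/2$-net of the unit sphere, of size at most $5^d$. Apply Lemma B.1 to every pair of net points, with $\iota=\lceil CdL\rceil$. For a large universal $C$, the total failure probability is at most $\delta$. The condition $T\ge12\iota\kappa n^3$ holds when $C_0$ is large.

Passing to all unit vectors costs a factor $2$, and $\|\widehat\Sigma^{-1}\|\le3$. By (4) and (6), passing to all functions changes $\|f\|_*$ by at most $1$ and $\|\mathcal N(f)\|$ by at most $1/T$. Both changes are absorbed in $C_2$. ∎

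## C A-Trace: Detailed Analysis

Set $C_1=44C_2$, so that $\beta=44\tau\nu$. Enlarge $C_0$ so that
$$31\tau^{3/2}\sqrt\kappa\,\nu\le\tfrac12,\qquad T\ge400\kappa n^2. \tag{14}$$
In Appendices C.1 and C.2 we work on the intersection of $\mathcal E$ with the event of Lemma B.2.

### C.1 Stability of the critic

**Lemma C.1 (The critic is well defined and bounded).** *Suppose that $\|\theta_k\|\le T$ and that $x_{\theta_k}$ vanishes at idle states. Then (2) has a unique solution, and*
$$\|u_k\|\le20\tau,\qquad\|r+x_{\theta_k}^\top u_k\|_*\le40\tau .$$

*Proof.* Write $x=x_{\theta_k}$ and $\pi=\pi_{\theta_k}$. For $\alpha\in\{0,1\}$, let $u$ be any solution of (2) with $R_t$ replaced by $\alpha R_t$. The function $f=\alpha r+x^\top u$ is admissible. By (7),
$$u=\vartheta(f)+\xi,\qquad\xi=\widehat\Sigma^{-1}\mathcal N(f)+\alpha\xi^\eta. \tag{15}$$
Since $\psi(s,\pi)=x(s)$, identity (5) becomes
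$$V_f=\alpha r(\cdot,\pi)+x^\top\xi+\gamma P_\pi V_f .$$
Thus $V_f$ is the value of the reactive policy $\pi$ for a reward bounded by $B:=\alpha+\sqrt\kappa\|\xi\|$. Hence $\|V_f\|_\infty\le HB$, and (1) gives $\operatorname{sp}(V_f)\le4\tau B$. It follows that
$$|\psi^\top\vartheta(f)|=|q_f-V_f|\le\alpha+\operatorname{sp}(V_f)\le5\tau B .$$

Therefore $\operatorname{sp}(q_f)\le14\tau B$ and $\|q_f\|_\infty\le6HB$, so $\|f\|_*\le20\tau B$. Moreover,
$$\tfrac13\|\vartheta(f)\|^2\le\vartheta(f)^\top\widehat\Sigma\,\vartheta(f)\le(5\tau B)^2,$$
and so $\|u\|\le9\tau B+\|\xi\|\le10\tau B$.

Now (12) and $\|\xi^\eta\|\le\tau\nu$ give $\|\xi\|\le31\tau^{3/2}\nu B$. By (14), $B\le\alpha+B/2$, that is, $B\le2\alpha$. For $\alpha=0$ this forces $u=0$, so the square system (2) is nonsingular. For $\alpha=1$ it gives the stated bounds. ∎

### C.2 Proof of Theorem 3.2

**The accumulated error.** We argue by induction on $k\le K$. Suppose that the hypotheses of Lemma C.1 hold at every $j<k$. Then $\|\theta_k\|\le20\tau\le T$. Define
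$$h_k=\frac1K\sum_{j<k}x_{\theta_j}^\top u_j,\qquad f_k=\frac kK\,r+h_k .$$
The function $f_k$ is admissible, and $\|f_k\|_*\le40\tau$ by the triangle inequality. Summing (15) over $j<k$ and dividing by $K$ gives
$$\theta_k=\vartheta(f_k)+\xi_k,\qquad\xi_k=\widehat\Sigma^{-1}\mathcal N(f_k)+\frac kK\,\xi^\eta. \tag{16}$$

By Lemma A.2(1),
$$0\le g_{\theta_{j+1}}-g_{\theta_j}-\frac{x_{\theta_j}^\top u_j}K\le\frac\kappa\zeta\cdot\frac{400\tau^2}{K^2}.$$
Sum over $j<k$, and use $g_0=0$, $K\ge T^2/\zeta$ and (14). This gives
$$0\le g_{\theta_k}-h_k\le1/T. \tag{17}$$

So $f_k$ is within $1/T$ of $\frac kKr+g_{\theta_k}$ in sup norm. By (4), the latter function has $\|\cdot\|_*$-norm at most $41\tau$. Combining (6), (13) and (16),
$$\|\xi_k\|\le42\tau\nu+\frac{24n\sqrt\kappa}T+\tau\nu\le44\tau\nu=\beta. \tag{18}$$
Since $\vartheta(f_k)\in\Theta$, Lemma A.2(3) shows that $x_{\theta_k}$ vanishes at idle states. This completes the induction.

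**The returned policy.** Write $\theta=\theta_K$, $h=h_K$, $\xi=\xi_K$ and $V=V_{f_K}$. For any policy $\pi$, (5) and (16) give
$$\Delta^\pi:=r(\cdot,\pi)+\gamma P_\pi V-V=\psi(\cdot,\pi)^\top(\theta-\xi)-h .$$
We also have $V^\pi-V=(I-\gamma P_\pi)^{-1}\Delta^\pi$. For the returned policy, (18), Lemma A.2(2) and (17) imply
$$\Delta^{\hat\pi}\ge\lambda_\theta\,\ell_\theta(\cdot,p_\theta)-h\ge g_\theta-h\ge0 .$$
Thus $V^{\hat\pi}\ge V$. The same three facts give, for every $(s,a)$,
$$\psi(s,a)^\top(\theta-\xi)-h(s)\le\ell_\theta(s,a)+2\beta\|\psi(s,a)\|-h(s)\le2\beta\|\psi(s,a)\|+\frac2T .$$
Averaging under $\rho^\pi_s$ proves (3). For $\pi=b$ we have $\Delta^b=-h\le1/T$, which proves the last assertion. ∎

### C.3 Proofs of Corollary 3.3 and Theorem 3.1

*Proof of Corollary 3.3.* Change coordinates so that $\Sigma_\mu=I$. Then $0\preceq\Gamma(s)\preceq\kappa_\mu I$. By the matrix Chernoff bound (Tropp, 2012), the average of $\Gamma$ over $J$ independent draws from $\mu$ has spectrum in $[3/4,5/4]$, except with probability $2de^{-J/(48\kappa_\mu)}$.

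Let $m=t_{\rm mix}\lceil\log_2(8T/\delta)\rceil$. After $m$ steps from any state, the chain is within total variation $\delta/(8T)$ of $\mu$. Consider one half of the trajectory. Its first $m$ states contribute at most $m\kappa_\mu/T\le1/8$ in norm to the average of $\Gamma$.

Split the remaining times into $m$ residue classes, each of size at least $T/(2m)$. Each class can be coupled with independent draws from $\mu$, and the failure probabilities of these couplings sum to at most $\delta/8$. Since $T\ge C\kappa_\mu t_{\rm mix}L^2$, the Chernoff failure probabilities also sum to at most $\delta/8$.

So with probability at least $1-\delta$, the averages over both halves have spectrum in $[1/2,3/2]$. Then $\mathcal E$ holds and $\|\psi\|_{\Sigma^{-1}}^2\le2\kappa_\mu$. Apply Theorem 3.2 conditionally on the first half, with $\kappa=2\kappa_\mu$ and an optimal comparator. For large $C$, the right side of (3) is at most $\varepsilon$. ∎

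*Proof of Theorem 3.1.* Assumption 1 and condition (1) do not depend on the behavior policy. In epoch $j$ we have $T=2^j$ and $L=O(j)$. For all $j$ beyond a deterministic index, Corollary 3.3 applies conditionally on the past, with $\varepsilon=O(\sqrt{j^32^{-j}})$. The failure probabilities $2^{1-j}$ are summable, so the Borel–Cantelli lemma finishes the proof. ∎

## D Lower Bounds: Detailed Proof

### D.1 The hard family

Let $p=1/\tau$ and $\Delta=720\varepsilon\le1/2$. There are $2N$ *waiting* states and two *paying* states $y\in\{\pm1\}$. The reward is $1/2$ at waiting states and $(1+y)/2$ at paying states. The actions are the vectors $a\in\{0\}\cup\{\pm d^{-1/2}\}^d$. The features are $\phi(s,a)=a$ at waiting states and zero at paying states. At every state, $b$ plays a uniformly random nonzero action with probability $2d/\kappa$, and otherwise plays $0$.

A member of the family is specified by $\omega\in\{\pm1\}^d$ and a map $\sigma$ that gives sign $+1$ to $N$ waiting states and sign $-1$ to the others. Put $w=\Delta\omega/\sqrt d$. From a waiting state $s$, action $a$ leads to:

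- a uniformly random waiting state, with probability $p$;
- a waiting state whose random sign has mean $a^\top w$, with probability $p$;
- the paying state $\sigma(s)$, with probability $p$;
- a waiting state of sign $\sigma(s)$, with probability $1-3p$.

Given its sign, the next waiting state is always uniform. A paying state moves to a uniformly random waiting state with probability $p$, and otherwise stays in place.

Every transition law contains the same component of mass $p$. This gives (1) and $t_{\rm mix}\le2\tau$. Under $b$, the stationary law gives mass $1/(4N)$ to each waiting state and $1/4$ to each paying state. Since $\mathbb E_b\,aa^\top=(2/\kappa)I$, we have $\Sigma_\mu=I/\kappa$ and $\kappa_\mu=\kappa$.

For any policy $\pi$, let $D^\pi$ be the average of $V^\pi$ over positive waiting states minus its average over negative ones. At a waiting state,
$$Q^\pi(s,a)=Q^\pi(s,0)+\tfrac12\gamma pD^\pi\,a^\top w. \tag{19}$$
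At paying states, actions have no effect. Thus Assumption 1 holds with $o(s)=s$.

### D.2 A good policy must estimate $\omega$

The optimal values of the two paying states differ by $1/(1-\gamma(1-p))$. The maximum over $a$ of the last term of (19) is the same at all waiting states. The Bellman equation therefore gives
$$D^\star=\frac{\gamma p}{(1-\gamma(1-p))(1-\gamma(1-3p))}\ge\frac\gamma{8p},$$
where we used $1-\gamma\le p$. Since $\gamma\ge2/3$, every waiting state satisfies
$$V^\star(s)-Q^\star(s,a)\ge(\Delta-a^\top w)/36\ge0 .$$

Run any policy $\pi$ from a uniformly random waiting state. Let $c_t$ be the probability of waiting at time $t$, and let $m_t=\mathbb E[\sigma(s_t)\mathbf 1\{s_t\text{ is waiting}\}]$. Then $c_0=1$, $m_0=0$, and
$$c_{t+1}=(1-2p)c_t+p,\qquad|m_{t+1}|\le(1-3p)|m_t|+p\Delta c_t .$$
By induction, $c_t\ge1/2$ and $|m_t|\le\Delta c_t$. Each waiting state therefore has probability at least $1/(8N)$ at every time.

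Let $\bar a$ be the mean action of $\pi$, averaged uniformly over the waiting states. Put $X=\bar a^\top\omega/\sqrt d\in[-1,1]$. The performance difference identity gives
$$(1-\gamma)\|V^\star-V^\pi\|_\infty\ge\frac{\Delta(1-X)}{144}. \tag{20}$$

### D.3 The data reveal little about $\omega$

Draw $\omega$ and $\sigma$ independently and uniformly. Call the *phase* of a state its status as waiting or paying. Call the *record* the data with the labels of the waiting states erased. It consists of the actions, the phases and the paying signs.

**Labels are uninformative.** At most $2T$ labels are observed. Given the record and the signs of the visited states, a label repeats with probability at most $2T^2/N\le1/40$. Given also that none repeats, the labels form a uniformly random sequence of distinct labels, because $\sigma$ is uniform. For each $\omega$, the data are thus within total variation $1/40$ of an *ideal experiment*, in which distinct uniformly random labels are attached to the record.

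**Information in a trajectory.** Let $\mathbb P_\omega$ be the law of the record, and let $\mathbb P_0$ be its law when $w=0$. Under both laws, the actions are i.i.d. and independent of the phases, and the phases have the same law. The two laws differ only in the signs revealed on entering a paying state.

At a waiting time $t$, let $e_t$ be the conditional mean of $\sigma(s_t)$ given the record so far. It is zero at time $0$ and at the start of each waiting period. Within a period,
$$e_{t+1}=\frac{1-3p}{1-p}\,e_t+\frac p{1-p}\,a_t^\top w .$$
Given the phases, the variables $a_t^\top w$ are independent and centered, with variance $2\Delta^2/\kappa$. Summing the geometric series gives
$$\mathbb E[e_t^2\mid\text{phases}]\le\frac p{2(1-p)}\cdot\frac{2\Delta^2}\kappa\le\frac{2p\Delta^2}\kappa .$$
A sign of mean $e$ has KL divergence at most $e^2$ from a fair sign. The expected number of entries into paying states is at most $pT$. By the chain rule,
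$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)\le\frac{2Tp^2\Delta^2}\kappa\le\frac d{32}$$
in case (a), with $c=1/(64\cdot720^2)$.

**Information in independent transitions.** In a stationary transition, the sign of the first state is fair and independent of the action. The record of that transition does not depend on $w$. So in case (b) the divergence is zero.

**Conclusion.** Compute $X$ from the learner's output. In the ideal experiment under $\mathbb P_0$, the vector $\bar a$ is independent of $\omega$, and its coordinates are bounded by $d^{-1/2}$. Hence $\mathbb E e^{\lambda X}\le e^{\lambda^2/(2d)}$. In the ideal experiment under $\mathbb P_\omega$, the variational formula for KL divergence with $\lambda=d/4$ then gives
$$\mathbb EX\le\frac{d/32+\lambda^2/(2d)}\lambda=\frac14 .$$
In the actual experiment, $\mathbb EX\le1/4+2/40=3/10$. Since $X\ge-1$, it follows that $\Pr(X<4/5)\ge5/18>1/4$. On that event, the right side of (20) exceeds $\Delta/720=\varepsilon$. The failure probability exceeds $1/4$ on average over $(\omega,\sigma)$, and hence on some member of the family. This proves Theorem 3.4. ∎
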